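\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eDO}{\varepsilon_{\mathsf{DO}}}

\title{Posterior Sampling with Denoising Oracles via Typical Susceptibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

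\begin{document}
\maketitle

\begin{abstract}
A diffusion model gives access to a prior through its denoiser. Bruna and Han
showed that this access suffices to sample the posterior of a linear inverse
problem when the susceptibility of the prior, multiplied by the spectral width of
the measurements, is below one. The susceptibility is a supremum of the
denoiser's Jacobian over all inputs, including those that noisy data essentially
never produce.

We replace this supremum by an expectation. If the inequality holds with a fixed
margin along the forward diffusion of the prior, up to a mean-square excess
$\Delta$, then polynomially many oracle calls sample the posterior with average
total variation error $\epsilon+O(\Delta)$. The implied constant depends only on
the margin, and not on the dimension, the prior or the measurement operator. The
guarantee extends to mixtures of such priors and to denoisers that are accurate
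only in $L^2$ under the prior. The threshold one is optimal: above it,
exponentially many calls can be necessary. For vector spin priors, and for Ising
priors with incoherent erasures, we obtain samplers at arbitrarily large spectral
width.
\end{abstract}

\tableofcontents

\section{Introduction}

In a Bayesian inverse problem, uncertainty about a signal is described by its
posterior distribution given the measurements. Diffusion models supply realistic
priors for this purpose, but they describe a prior only through a denoiser for
isotropic Gaussian noise. For measurements $y=Ax+\sigma w$ with a general matrix
$A$, posterior sampling can be intractable even when denoising is easy
\cite{GJP,BH}. One therefore looks for a property of the denoiser that makes it
tractable.

The tilted transport of Bruna and Han \cite{BH} provides one. Let $m$ and $L$ be
the extreme eigenvalues of $Q=\sigma^{-2}A^\top A$. Let $\chi_t(\pi)$ be the
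largest covariance norm of any denoising posterior of the prior $\pi$ at noise
variance $1/t$. Their main guarantee is that, if
\begin{equation}\label{eq:BH}
(L-m)\,\chi_L(\pi)<1,
\end{equation}
then the posterior is the image of a strongly log-concave `boosted' measure under
the reverse diffusion. Because the proof uses the Bakry--\'Emery criterion, it
needs the covariance bound at every point of $\R^d$. One bad input to the
denoiser voids the guarantee, however unlikely that input is.

In this work we show that only \emph{typical} inputs matter. We follow a sample
of the prior as it is corrupted by noise, and record by how much the covariance
bound is violated along the way. Theorem~\ref{thm:main} bounds the sampling
error, averaged over $y$, by a dimension-free multiple of the mean square of this
violation. Under \eqref{eq:BH} the violation is zero.
Theorem~\ref{thm:stable} gives the same guarantee in discrete time for a learned
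denoiser, whose error is measured only on noisy samples of the prior.
Proposition~\ref{prop:hard} shows that the threshold in our condition cannot be
raised.

Positive curvature at typical points does not by itself imply mixing, as a
mixture of distant Gaussians shows. Our main observation is that it does give
good connectivity when it holds along a whole path of posteriors that starts from
a denoising problem. Along such a path, the mass of a fixed set is a martingale
and its boundary is a supermartingale. This allows us to maintain a
well-connected set of almost full mass, at a total cost that does not depend on
the length of the path.

As applications, we treat two priors for which \eqref{eq:BH} reads $L-m<1$. For
$n$ spins on spheres of dimension at least $C_L\log n$, we sample the posterior
for every operator with $\|Q\|\le L$, inpainting included. For Ising spins, we
allow any width when $LI-Q$ has a small diagonal.

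\subsection{Related Work}

Several samplers are consistent for general priors without a polynomial bound on
their cost \cite{XC,JLC}, and \cite{PRS} is efficient but does not control the
total variation distance to the posterior. Polynomial guarantees are known for
linear and low-rank convex rewards \cite{MRR}, and for Bernoulli--Gaussian priors
with incoherent designs \cite{LXC}. After \cite{BH}, the closest result is that
of Xun, Gupta and Price \cite{XGP}. They treat smooth strongly log-concave priors
with $L^4$-accurate scores, also on average over $y$. They allow curvature bounds
that hold only with high probability, but then require an additional, accurate,
isotropic measurement of the signal. We need no such measurement. Annealing by
adding noise to $y$ is taken from their work. Comparing each singular value with
the diffusion noise level appears in \cite{BH,JLC} and in earlier heuristics.

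High-probability covariance bounds are known to give weak Poincar\'e inequalities
\cite{HMRW,DLSS}. There the bounds concern the localization process of the
\emph{target}. Ours concern only that of the \emph{prior}, and the difficulty is
to pass from isotropic to anisotropic tilts. For bounds that are uniform in the
field, this passage is made in \cite{BB,BH} and by trickle-down \cite{AKV}. A
static relation between weak Poincar\'e inequalities and well-connected cores is
given in \cite{HJL}. The way we charge deleted mass to the boundary is borrowed
from expander pruning in dynamic graphs \cite{SW}.

Our algorithm is assembled from known parts. The basic move is the two-block
Gibbs sampler for the decomposition of \cite{BB}; see also \cite{LST,WWD}. It is
run inside simulated tempering with regeneration \cite{GT}, with weights
estimated level by level as in \cite{GLR}, where tempering is analysed for
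mixtures.

\paragraph{Notations:} $\mathsf T_{Q,b}\pi$ is the probability measure
proportional to $e^{b\cdot x-x^\top Qx/2}\pi(dx)$, and
$\gamma_\delta=\mathcal N(0,\delta I)$. We write $\|\cdot\|$ for the operator
norm, $|\mu|$ for the mass of a measure, and $\mu\wedge\mu'$ for the minimum of
two measures. Functions of symmetric matrices act on eigenvalues. The letter $Z$,
without a subscript, is an independent standard Gaussian vector.

\section{Preliminaries}

\paragraph{Problem Setup}
Let $X\sim\pi$ in $\R^d$ satisfy $\E|X|^2\le M^2$, where $M\ge1$, and let
$y=AX+\sigma Z$. No smoothness is assumed. The posterior is
\[
\nu_y=\mathsf T_{Q,b}\pi,\qquad Q=\sigma^{-2}A^\top A,\qquad b=\sigma^{-2}A^\top y .
\]
We set $m=\lambda_{\min}(Q)\ge0$ and $L=\lambda_{\max}(Q)$. The law of a
sampler's output given $y$ is denoted $\hat\nu_y$.

\paragraph{Denoising Oracles}
We index the diffusion by its precision $t$. Let $U_t=tX+W_t$, where $W$ is an
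independent Brownian motion, and let $(\cF_t)$ be the filtration of $U$. Given
$\cF_t$, the law of $X$ is $\pi_{t,U_t}$, where $\pi_{t,u}:=\mathsf T_{tI,u}\pi$.
The denoising oracle is the mean $D(t,u)$ of $\pi_{t,u}$, and
$\nabla_uD(t,u)=\Cov[\pi_{t,u}]$. An oracle $\hat D$, which may use fresh
randomness at each call, is \emph{$\eDO$-accurate} if
\[
\E|\hat D(t,U_t)-D(t,U_t)|^2\le\eDO^2\qquad\text{for all }t>0 .
\]
The reverse diffusion is $dU_s=D(s,U_s)\,ds+d\overline W_s$. Started at $U_t=u$,
it satisfies $\lim_{s\to\infty}U_s/s\sim\pi_{t,u}$. We call a sample of
$\pi_{t,u}$ a \emph{denoising draw}.

\paragraph{Worst-Case and Typical Susceptibility}
The susceptibility in \eqref{eq:BH} is $\chi_t(\pi)=\sup_u\|\Cov[\pi_{t,u}]\|$.
We use instead the pointwise quantity
\[
\Lambda_t(u):=\big\|J_t^{1/2}\,\Cov[\pi_{t,u}]\,J_t^{1/2}\big\|,\qquad J_t:=(tI-Q)_+ ,
\]
which is at most $(t-m)\|\nabla_uD(t,u)\|$ for $t\ge m$. The \emph{excess
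susceptibility} at level $\theta$ is
\begin{equation}\label{eq:Delta}
\Delta_\theta(\pi,Q):=\E\sup_{m<t\le L}\big(\Lambda_t(U_t)-\theta\big)_+^2 ,
\end{equation}
and is zero if $m=L$. It involves only $Q$ and the Jacobian of the denoiser at
noisy samples of the prior.

\section{Hardness above the Threshold}

We will sample when $\Delta_\theta$ is small for some $\theta<1$. We first record
that no such result can hold for $\theta>1$, even for inpainting at unit noise.

\begin{proposition}[The Threshold One is Optimal]\label{prop:hard}
Fix $\theta>1$. There is $c>0$ such that the following holds for all large $n$,
with $d=2n$, $A=(I_n\ \ 0)$ and $\sigma=1$. There is a family of priors with
$M\le\poly(n)$ and $\Delta_\theta\le2^{-cn}$, each with a $2^{-cn}$-accurate
oracle. For any $\delta\in[0,1]$, an algorithm that achieves
$\E_y\TV(\hat\nu_y,\nu_y*\gamma_\delta)\le1/2$ on every member makes at least
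$2^{cn}$ oracle calls in expectation on some member.
\end{proposition}

The proof, in Appendix~\ref{app:hard}, adapts the permutation construction of
\cite{GJP}. We smooth the graph of a permutation and stretch its unobserved
coordinates. This makes the denoising problems nearly Gaussian, while the
inversion stays hard. No complexity assumption is used.

\section{Posterior Sampling via Tempered Tilted Transport}\label{sec:alg}

\paragraph{A Motivating Example}
Let $\pi$ be uniform on the sphere of radius $\sqrt d$. Then $\chi_t(\pi)=1$, and
the supremum is attained at $u=0$. A typical field has $|U_t|^2\approx d(t^2+t)$,
and there the covariance norm is close to $1/(1+t)$. So the worst-case bound on
$\Lambda_t$ crosses one at $t=m+1$, while its typical value never does. We make
this precise in Section~\ref{sec:cases}.

\paragraph{A Path of Tilts}
Assume $m>0$; Appendix~\ref{app:main} reduces the general case to this one. In an
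eigenbasis of $Q$, with eigenvalues $\lambda_i$, define
$B_t^i:=U^i_{\min(t,\lambda_i)}$. The pair $(X,B_L)$ has the law of $(X,b)$.
Given $B_L$, the coordinates of $B$ are Brownian bridges independent of $X$. The
sampler can therefore generate $B$ from $y$.

Let $(\cO_t)$ be the filtration of $B$, and let $\cG_t=\cO_t\vee\sigma(X)$. Given
$\cO_t$, the law of $X$ is
\[
\nu_t:=\mathsf T_{Q_t,B_t}\pi,\qquad Q_t:=\min(Q,t)=tI-J_t .
\]
Thus $\nu_m$ is a denoising posterior and $\nu_L=\nu_y$. Given $\cG_t$, we have
$U_t\sim\mathcal N(B_t+J_tX,J_t)$.

\paragraph{The Transport Kernel}
The kernel $P_t$ moves from $x$ by drawing $u\sim\mathcal N(B_t+J_tx,J_t)$ and
then making a denoising draw from $\pi_{t,u}$. As a two-block Gibbs sampler, it
is self-adjoint on $L^2(\nu_t)$ with spectrum in $[0,1]$. Its edge measure and
Dirichlet form are
\[
\ee_t(dx,dx')=\nu_t(dx)P_t(x,dx'),\qquad
\cE_t(f)=\langle f,(I-P_t)f\rangle_{\nu_t}=\tfrac12\iint(f(x)-f(x'))^2\,d\ee_t .
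\]
For $f$ that may depend on $\cO_t$, we have
\begin{equation}\label{eq:cond}
(P_tf)(X)=\E\big[\E[f(X)\mid\cF_t]\,\big|\,\cG_t\big],\qquad
\cE_t(f)=\E\big[\Var(f(X)\mid\cF_t)\,\big|\,\cO_t\big].
\end{equation}
At stationarity, $u$ follows the boosted posterior of \cite{BH} for the tilt
$Q_t$, up to scaling. Write $u=B_t+J_t^{1/2}z$ with $z=J_t^{1/2}x+Z$. The
negative log-density of $z$ then has Hessian
\begin{equation}\label{eq:hess}
I-J_t^{1/2}\Cov[\pi_{t,u}]J_t^{1/2},
\end{equation}
so $1-\Lambda_t(u)$ is the smallest curvature of the boosted posterior at $u$.

\paragraph{The Algorithm}
The parameters are integers $N,T$ and a probability $p$. Let $t_k=m+k(L-m)/N$,
and abbreviate the subscript $t_k$ to $k$. Put
$\ell_k(x)=e^{B_k\cdot x-x^\top Q_kx/2}$ and $Z_k=\int\ell_k\,d\pi$.

Given weights $a_0,\dots,a_n>0$, an \emph{excursion} starts at level $0$ with
$x\sim\nu_0$. At each step it ends with probability $p$. Otherwise, from $(k,x)$,
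it chooses uniformly among \emph{up}, \emph{down} and \emph{refresh}.
\begin{itemize}
\item Up and down propose $k'=k\pm1$. If $0\le k'\le n$, the proposal is accepted
with probability $\min\{1,a_{k'}\ell_{k'}(x)/(a_k\ell_k(x))\}$. Otherwise it is
rejected.
\item Refresh applies $P_k$ to $x$ if $k\ge1$, and ends the excursion if $k=0$.
\end{itemize}
Set $a_0=1$. For $n=1,\dots,N$, stage $n$ of the algorithm is as follows.
\begin{enumerate}
\item Set $a_n=a_{n-1}$ and run $T$ independent excursions on levels $0,\dots,n$.
\item Let $V$ be the total time they spend at level $n$. If $V=0$, stop and
output $0$.
\item If $n<N$, multiply $a_n$ by $3T/V$. If $n=N$, output the position at one of
these $V$ times, chosen uniformly.
\end{enumerate}
The expected number of denoising draws is at most $NT/p$.

\section{Quantitative Conditions for Provable Sampling}\label{sec:quant}

\subsection{A Sufficient Condition via Typical Curvature}

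For $\theta\in(0,1)$, let $\tau$ be the least positive integer with
$\tau\theta^\tau\le2^{-15}$, and set
\[
\phi:=\frac1{36\tau},\qquad
C_\theta:=6\cdot192^2\,\phi^{-4}\,16^\tau
=\exp\Big(O\Big(\frac1{1-\theta}\log\frac2{1-\theta}\Big)\Big).
\]

\begin{theorem}[Sampling under Typical Susceptibility]\label{thm:main}
Let $\theta,\epsilon\in(0,1)$. Let $\pi=\sum_{s=1}^Kp_s\pi^s$ be a mixture of
$K\ge1$ probability measures, with $\E|X|^2\le M^2$, and let $A$ and $\sigma>0$
be arbitrary. There is a sampler that makes
$\poly(K,1+LM^2,\frac1{1-\theta},\frac1\epsilon)$ denoising draws from $\pi$ in
expectation and satisfies
\[
\E_y\,\TV(\hat\nu_y,\nu_y)\le\epsilon+\err,\qquad
\err:=\sum_{s=1}^Kp_s\min\{1,\;C_\theta\,\Delta_\theta(\pi^s,Q)\}.
\]
It is given $A,\sigma,y,K,M,\theta,\epsilon$, but not the decomposition of $\pi$.
In particular, every prior is sampled with error at most
$\epsilon+C_\theta\Delta_\theta(\pi,Q)$.
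\end{theorem}

The proof, in Appendix~\ref{app:quant}, has three steps. The first is a form of
the Bakry--\'Emery argument whose error term is localized near the bad fields.
Define
\[
\beta_t(x):=\E_Z\big(\Lambda_t(B_t+J_tx+J_t^{1/2}Z)-\theta\big)_+,\qquad
\Upsilon_t:=\sum_{j=0}^{\tau-1}P_t^j\beta_t .
\]

\begin{lemma}[Local Contraction]\label{lem:local}
For every $t\in[m,L]$, every value of $B_t$ and every bounded $f$,
\[
\cE_t(P_t^\tau f)\le\theta^\tau\cE_t(f)+\int f^2\,\Upsilon_t\,d\nu_t .
\]
\end{lemma}

This says that the chain settles quickly inside each well, but it does not limit
the number of wells. The second step, which is the main one, does. Call $\Omega$
a \emph{$\phi$-expander at time $t$} if, for all Borel $\Sigma\subset\Omega$,
\begin{equation}\label{eq:exp}
\ee_t(\Sigma,\Omega\setminus\Sigma)\ge\phi\min\{\nu_t(\Sigma),\nu_t(\Omega\setminus\Sigma)\}.
\end{equation}

\begin{proposition}[Persistent Core]\label{prop:core}
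For every prior $\pi$, every $N$ and every $\epsilon>0$, there are sets
$\Omega_0\supset\dots\supset\Omega_N$ with the following properties. The set
$\Omega_k$ depends measurably on $(B_t)_{t\le t_k}$, and for every continuous
path it is a $\phi$-expander at time $t_k$. Moreover,
\[
\PP(X\notin\Omega_N)\le C_\theta\,\Delta_\theta(\pi,Q)+\epsilon .
\]
\end{proposition}

The complement of the core may have constant mass, so a long run of the chain may
enter it many times. The third step shows that the algorithm tolerates this. Fix
the path $B$ and a number $\Gamma\ge N$. A \emph{thread} is a sequence of
measures $\mu_k\le\nu_k$, $0\le k\le N$, such that
\begin{equation}\label{eq:thread}
\inf_c\int(f-c)^2d\mu_k\le\Gamma\,\cE_k(f)\ \text{ for all bounded }f,
\qquad|\mu_k\wedge\mu_{k+1}|\ge1/\Gamma\ \text{ for }k<N .
\end{equation}

\begin{proposition}[Tempering along Threads]\label{prop:temper}
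Let $\epsilon\le1/2$ and suppose $Z_{k+1}/Z_k\in[1/\Gamma,\Gamma]$ for all $k$.
Let $(\mu^s)_s$ be a finite nonempty family of threads with
$\sum_s\mu_N^s\le\nu_N$. With $p=\epsilon^2/(1600\Gamma^9)$ and
$T=\lceil16\Gamma^5/(p\epsilon)^2\rceil$, the law of the output is within total
variation distance $1-\sum_s|\mu^s_N|+2\epsilon$ of $\nu_N$.
\end{proposition}

\subsection{Comparisons}

\paragraph{With the Worst-Case Criterion}
Although \eqref{eq:Delta} involves all precisions in $(m,L]$, it vanishes under
the single-scale condition \eqref{eq:BH}.

\begin{proposition}[The Worst-Case Criterion Gives Zero Excess]\label{prop:BH}
If $(L-m)\chi_L(\pi)\le\theta<1$, then $\Lambda_t(u)\le\theta$ for all
$t\in(m,L]$ and all $u$. Hence $\Delta_\theta(\pi,Q)=0$.
\end{proposition}

Theorem~\ref{thm:main} thus covers every pair $(\pi,Q)$ that satisfies
\eqref{eq:BH}. In Section~\ref{sec:cases} it covers pairs for which the left side
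of \eqref{eq:BH} is arbitrarily large. In exchange, our guarantee is an average
over $y$, whereas that of \cite{BH} holds for each $y$.

\paragraph{With Log-Concave Priors}
If $\pi$ is $\alpha$-strongly log-concave, as in \cite{XGP}, then
$\Lambda_t\le t/(t+\alpha)$ by the Brascamp--Lieb inequality. The excess vanishes
at $\theta=L/(L+\alpha)$. The constant $C_\theta$ then plays no role, and the
cost is polynomial in $L/\alpha$.

\subsection{Stability Analysis}

The stability bound of \cite{BH} measures the score error along the posterior
path. After averaging over $y$, the usual training error is enough.

\begin{theorem}[Learned Oracles in Discrete Time]\label{thm:stable}
In the setting of Theorem~\ref{thm:main}, there is
$\Pi=\poly(d,K,1+L,M,\frac1{1-\theta},\frac1\epsilon)$ with the following
property. For any $0<\delta\le1/\Pi$ and any oracle with $\eDO^2\le\delta/\Pi$, a
sampler making at most $\Pi/\delta$ oracle calls in expectation achieves
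\[
\E_y\,\TV(\hat\nu_y,\nu_y*\gamma_\delta)\le\epsilon+\err .
\]
\end{theorem}

The convolution with $\gamma_\delta$ is the usual early stopping for priors that
may be singular. Besides oracle calls, the sampler uses polynomially many
real-arithmetic operations and random draws.

\section{Case Studies}\label{sec:cases}

Both priors below have $\chi_t(\pi)=1$ for all $t$, so \eqref{eq:BH} requires
$L-m<1$. We take $L\ge1$ and $\epsilon\le1/2$. The constants $c,C$ are universal,
and the proofs are in Appendix~\ref{app:cases}.

\subsection{Vector Spin Models}

\begin{corollary}[Every Operator at Every SNR]\label{cor:spin}
Let $\pi$ be the product of $n$ uniform measures on
$\{x\in\R^q:|x|^2=q\}$, with $q\ge2$. For every $Q$ of norm $L$ and
$\theta=1-1/(16L)$,
\[
\Delta_\theta(\pi,Q)\le L^2\,n\,e^{-q/(2048L^3)} .
\]
Hence Theorems~\ref{thm:main} and~\ref{thm:stable} hold with $\err\le\epsilon$
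once $q\ge CL^3\big(L\log(2L)+\log(n/\epsilon)\big)$.
\end{corollary}

No rank, conditioning or randomness is required of $A$.

\subsection{Ising Models}

\begin{corollary}[Beyond Spectral Width One]\label{cor:ising}
Let $\pi$ be uniform on $\{\pm1\}^d$, and suppose $L-Q_{ii}\le\varrho$ for all
$i$. Then
\[
\Delta_{0.9}(\pi,Q)\le64\,(20L+1)\,L^2\,d\,e^{-1/(700\varrho)} .
\]
Hence Theorems~\ref{thm:main} and~\ref{thm:stable} hold with $\err\le\epsilon$
once $\varrho\le c/\log(dL/\epsilon)$.
\end{corollary}

For example, observe a binary signal in a Hadamard basis with noise variance
$1/L$, and erase any $r\ge1$ coefficients. The spectral width is $L$, and
$\varrho=Lr/d$. The corollary allows $r$ up to $cd/(L\log(dL/\epsilon))$.

\section{Discussion and Future Work}

We have shown that the susceptibility criterion needs to hold only where noisy
data lie, and that its threshold is then sharp. Several quantitative questions
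remain. Our polynomial exponents are large, and we do not propose the algorithm
for practical use. We do not know whether $C_\theta$ can be made polynomial in
$1/(1-\theta)$, or whether $\Delta_\theta$ can be replaced by the probability of
a violation. Finally, the tolerated excess is dimension-free, while the tolerated
oracle error is inverse polynomial. It would be interesting to close this gap.

\appendix

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\paragraph{The Priors}
Fix a smooth $\psi:\R\to[0,1]$ that vanishes near $0$ and equals $1$ outside
$[-1,1]$. For a permutation $F$ of $\{\pm1\}^n$, define the smooth map
\[
G(g)=n\,F(\sign g)\prod_{i=1}^n\psi(n^2g_i),\qquad g\in\R^n .
\]
Write $\Phi(g)=u_1\cdot G(g)-t|G(g)|^2/2$. There is $H=\poly(n)\ge1$, independent
of $F$, such that $|G|,\|\nabla G\|\le H$ and
$|\nabla\Phi|,\|\nabla^2\Phi\|\le H(|u_1|+t)$. Let $R=n^2H$, and let $\pi$ be the
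law of $X=(G(g),Rg)$ for standard Gaussian $g$. Here $m=0$ and $L=1$.

\paragraph{The Excess}
Given $U_t=(u_1,u_2)$, the density of $g$ is proportional to
\begin{equation}\label{eq:gpost}
\exp\big(-\tfrac\alpha2|g|^2+Ru_2\cdot g+\Phi(g)\big),\qquad\alpha=1+tR^2 .
\end{equation}
Call $(t,u)$ \emph{regular} if $|u_1|\le\alpha/(nH)$. In that case
$|\nabla\Phi|,\|\nabla^2\Phi\|\le2\alpha/n$. The Poincar\'e inequality for
strongly log-concave measures then gives, for large $n$,
\[
\Lambda_t(u)\le\frac{t(H^2+R^2)}{\alpha(1-2/n)}\le\frac{1+n^{-4}}{1-2/n}\le\theta .
\]
We have $t|G|\le\alpha/(2nH)$. So if $(t,U_t)$ is irregular, one of $n$
coordinates of $W_t$ exceeds $(1+tR^2)/(2n^{3/2}H)$ in absolute value. A Brownian
motion ever crosses the line $a+a't$ with probability $e^{-2aa'}$. Hence the path
is regular for all $t$, except with probability $2ne^{-n/2}$. For $t\le1$ we also
have $\Lambda_t(U_t)\le\E[|X|^2\mid\cF_t]$. The Cauchy--Schwarz and Doob
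inequalities give $\Delta_\theta\le\poly(n)e^{-n/4}$.

\paragraph{The Oracle}
At irregular inputs the oracle returns $0$, which contributes at most
$\poly(n)e^{-n/4}$ to its mean squared error. At regular inputs, the potential in
\eqref{eq:gpost} has Hessian between $\alpha/2$ and $3\alpha/2$, and its
minimizer is within distance $1$ of $Ru_2/\alpha$. Run Langevin Monte Carlo from
$Ru_2/\alpha$ with step $\zeta/\alpha$, where $\zeta\le1$. By
\cite[Theorem~1]{DK} and $\alpha\ge1$, its $W_2$ error after $j$ steps is at most
$(1-\zeta/2)^j(1+\sqrt{2n})+5\sqrt{\zeta n}$. The map $g\mapsto X$ is
$\poly(n)$-Lipschitz. Averaging independent runs therefore estimates $D(t,u)$
with root mean squared error $\varepsilon$ in $\poly(n/\varepsilon)$ steps. Each
step reads one value of $F$. For small $c$, this gives a $2^{-cn}$-accurate
oracle that reads at most $2^{n/2}$ values of $F$ per call.

\paragraph{The Reduction}
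Suppose that a sampler achieves error $1/2$ with at most $\mathcal Q$ expected
calls on each prior. Stop it after $10\mathcal Q$ calls, which adds at most
$1/10$ to its error. The second block $x_2$ of $X+\sqrt\delta Z$ satisfies
$F(\sign x_2)=\sign y$ with probability $1-o(1)$. So the sampler's output
satisfies this relation with probability at least $2/5-o(1)$.

The law of $y$ is within total variation distance $1/n$ of that of $nz+Z$, where
$z$ is uniform on $\{\pm1\}^n$. Also $\sign(nz+Z)=z$ with probability $1-o(1)$.
We can thus find $F^{-1}(z)$ with probability at least $1/3$ by reading
$10\mathcal Q\,2^{n/2}$ values of $F$. For a uniformly random $F$, reading $j$
values succeeds with probability at most $(j+1)2^{-n}$. Hence
$\mathcal Q\ge2^{n/2}/40$. \qed

\section{Proofs of Section~\ref{sec:quant}}\label{app:quant}

\subsection{Proof of Lemma~\ref{lem:local}}

Condition on $B_t$ and drop the index $t$. Let $g(u)=\int f\,d\pi_{t,u}$. Its
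gradient is $\Cov_{\pi_{t,u}}(f,x)$, so Cauchy--Schwarz gives
$|J^{1/2}\nabla g(u)|^2\le\Lambda(u)\Var_{\pi_{t,u}}(f)$. Since
$Pf(X)=\E[g(U)\mid X]$ and $\langle f,Pf\rangle=\E g(U)^2$, the Gaussian
Poincar\'e inequality yields
\begin{align*}
\langle f,P(I-P)f\rangle=\E\Var(g(U)\mid X)
&\le\E\big[\Lambda(U)\Var(f(X)\mid U)\big]\\
&\le\theta\,\cE(f)+\E\big[(\Lambda(U)-\theta)_+f(X)^2\big].
\end{align*}
The last expectation equals $\int f^2\beta\,d\nu$. The left side is at least
$\cE(Pf)$, because $P$ has spectrum in $[0,1]$. Iterate $\tau$ times, and use
$(P^jf)^2\le P^j(f^2)$ and the symmetry of $P$. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

We first work at a fixed time and drop it from the notation. We need the
following standard form of Cheeger's inequality.

\begin{lemma}[Cheeger]\label{lem:cheeger}
If $\Omega$ is a $\varphi$-expander, then
$\inf_c\int_\Omega(f-c)^2d\nu\le2\varphi^{-2}\cE(f)$ for all bounded $f$.
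\end{lemma}
\begin{proof}
Let $c$ be a median of $f$ on $\Omega$, and let $g$ be $(f-c)_+$ or $(f-c)_-$.
Integrate the expansion inequality over the level sets of $g^2$, and apply
Cauchy--Schwarz:
\[
\varphi\int_\Omega g^2d\nu\le\tfrac12\iint_{\Omega\times\Omega}|g(x)^2-g(x')^2|\,d\ee
\le\cE(g)^{1/2}\Big(2\int_\Omega g^2d\nu\Big)^{1/2}.
\]
Conclude with $\cE((f-c)_+)+\cE((f-c)_-)\le\cE(f)$.
\end{proof}

We measure the defect of a set by the potential
\[
\Psi(\Omega):=\nu(\Omega^c)+\frac3\phi\,\ee(\Omega,\Omega^c).
\]

\begin{lemma}[Restoring Expansion]\label{lem:prune}
Every $\phi/2$-expander $\Omega$ contains a $\phi$-expander $\Omega'$, possibly
empty and given by a measurable rule, such that
\[
\Psi(\Omega')\le\Psi(\Omega)+6\cdot192^2\,\phi^{-4}\int_{\Omega\setminus\Omega'}\Upsilon^2\,d\nu .
\]
\end{lemma}
\begin{proof}
\emph{Construction.} List a countable algebra generating the Borel sets, so that
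each member appears infinitely often. Start from $\Omega$, and use each member in
turn to cut the current set in two. If the cut violates \eqref{eq:exp} for the
current set, delete its lighter side (the first side in case of a tie). If a
deletion brings the total deleted mass to at least $\nu(\Omega)/3$, stop and put
$\Omega'=\emptyset$. If this never happens, let $\Omega'$ be the limiting set.

In the second case $\Omega'$ is a $\phi$-expander. Indeed, suppose a member of
the algebra violates \eqref{eq:exp} for $\Omega'$. It then splits $\Omega'$ into
two parts of positive mass. By continuity of measures, it also gives a violating
cut at all late steps, so one of the parts would have been deleted. General Borel
sets follow by approximation, since both marginals of $\ee$ equal $\nu$.

Let $\Sigma$ be the union of the deleted sides. Each deletion removes at most
half of the current mass. In both cases, therefore,
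\[
\nu(\Sigma)\le\tfrac23\nu(\Omega),\qquad
\nu(\Omega\setminus\Omega')\le3\nu(\Sigma),\qquad
\ee(\Sigma,\Omega\setminus\Sigma)\le\phi\,\nu(\Sigma),
\]
where the last bound is the sum of the violated inequalities. The boundary
$\ee(\Omega',\Omega'^c)$ is either zero or equal to that of
$\Omega\setminus\Sigma$, namely
$\ee(\Omega,\Omega^c)-\ee(\Sigma,\Omega^c)+\ee(\Sigma,\Omega\setminus\Sigma)$.
Hence
\begin{equation}\label{eq:incr}
\Psi(\Omega')-\Psi(\Omega)\le6\,\nu(\Sigma)-\frac3\phi\,\ee(\Sigma,\Omega^c).
\end{equation}
If $\ee(\Sigma,\Omega^c)\ge2\phi\,\nu(\Sigma)$, the right side is nonpositive and
we are done.

\emph{The remaining case.} Now $f=\one_\Sigma$ satisfies
$\cE(f)=\ee(\Sigma,\Sigma^c)\le3\phi\,\nu(\Sigma)$. Since
$(1-\lambda^\tau)^2\le\tau(1-\lambda)$ on $[0,1]$,
\[
\|f-P^\tau f\|^2_{L^2(\nu)}\le\tau\,\cE(f)\le\nu(\Sigma)/12 .
\]
On the other hand,
$\inf_c\int_\Omega(f-c)^2d\nu=\nu(\Sigma)\nu(\Omega\setminus\Sigma)/\nu(\Omega)\ge\nu(\Sigma)/3$.
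The triangle inequality gives
$\inf_c\int_\Omega(P^\tau f-c)^2d\nu\ge\nu(\Sigma)/12$. Apply
Lemma~\ref{lem:cheeger} with $\varphi=\phi/2$, and then Lemma~\ref{lem:local}:
\[
\frac{\phi^2}{96}\,\nu(\Sigma)\le\cE(P^\tau f)
\le3\phi\,\theta^\tau\nu(\Sigma)+\int_\Sigma\Upsilon\,d\nu .
\]
The choice of $\tau$ ensures $3\phi\theta^\tau\le\phi^2/192$. Thus
$\int_\Sigma\Upsilon\,d\nu\ge\phi^2\nu(\Sigma)/192$, and Cauchy--Schwarz gives
$\nu(\Sigma)\le192^2\phi^{-4}\int_\Sigma\Upsilon^2d\nu$. Insert this in
\eqref{eq:incr}.
\end{proof}

We now let time vary.

\paragraph{Construction of the Cores}
Let $\mathbb B$ be a large closed ball. At time $m$ we have $J_m=0$, so
$\ee_m=\nu_m\otimes\nu_m$. Start from $\mathbb B$ if $\nu_m(\mathbb B)\ge1/2$,
and from $\emptyset$ otherwise. This set is a $\phi$-expander. Its expected
potential is at most $2(1+3/\phi)\pi(\mathbb B^c)$, which we make at most
$\epsilon/2$.

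The densities $d\nu_t/d\pi$ and $d\ee_t/d(\pi\otimes\pi)$ are positive and
jointly continuous in $(t,B_t,x,x')$. To see this, note that the normalizing
constants are continuous because $Q_t\succeq mI\succ0$. That of $\pi_{t,u}$ is at
least $ce^{-C|u|}$, with constants depending on $\pi$ and $L$. So dominated
convergence applies to the Gaussian integral that defines $P_t$.

Since $B$ is continuous, there is a deterministic grid $m=s_0\le\dots\le s_I=L$,
containing all the $t_k$, such that with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:compare}
\nu_{s_{i+1}}\le\tfrac32\nu_{s_i}\ \text{ on }\mathbb B,\qquad
\ee_{s_{i+1}}\ge\tfrac34\ee_{s_i}\ \text{ on }\mathbb B\times\mathbb B
\end{equation}
for all $i$. The size of this grid will not matter. For the rest of this proof, a
subscript $i$ refers to time $s_i$.

If \eqref{eq:compare} holds at step $i$, then $\Omega_i$ is a $\phi/2$-expander
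at time $s_{i+1}$, and we obtain $\Omega_{i+1}$ from Lemma~\ref{lem:prune}.
Otherwise we put $\Omega_{i+1}=\emptyset$. Such failures add at most $1$ to the
potential in total, because $\Psi(\emptyset)=1$ at all times.

\paragraph{Time Does Not Increase the Potential}
The set $\Omega_i$ is $\cO_i$-measurable. By \eqref{eq:cond}, for $t\ge s_i$,
\[
\E\,\Psi_t(\Omega_i)=\PP(X\notin\Omega_i)
+\frac3\phi\,\E\Var\big(\one_{X\in\Omega_i}\mid\cF_t\big),
\]
which is nonincreasing in $t$. Summing over the grid, we obtain
\[
\PP(X\notin\Omega_I)\le\E\,\Psi_I(\Omega_I)\le\epsilon+6\cdot192^2\phi^{-4}
\sum_{i=1}^I\E\big[\one_{X\in\Omega_{i-1}\setminus\Omega_i}\Upsilon_i(X)^2\big].
\]
The events in this sum are disjoint, so the sum is at most
$\E\max_i\Upsilon_i(X)^2$.

\paragraph{A Maximal Inequality}
Let $f_i\ge0$ be functions depending on $\cO_i$, and put $f^*=\max_if_i(X)$. By
\eqref{eq:cond},
\[
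(P_if_i)(X)\le\E\Big[\max_j\E[f^*\mid\cF_j]\,\Big|\,\cG_i\Big].
\]
Both $(\cF_j)$ and $(\cG_i)$ are filtrations. Two applications of Doob's
inequality give $\|\max_i(P_if_i)(X)\|_2\le4\|f^*\|_2$. Similarly,
$\beta_i(X)=\E[(\Lambda_i(U_i)-\theta)_+\mid\cG_i]$ gives
$\|\max_i\beta_i(X)\|_2\le2\Delta_\theta^{1/2}$. Therefore
\[
\big\|\max_i\Upsilon_i(X)\big\|_2\le2\sum_{j<\tau}4^j\Delta_\theta^{1/2}
\le4^\tau\Delta_\theta^{1/2}.
\]
Keeping the sets at the times $t_k$ proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:temper}}\label{app:temper}

Let $c_k=a_kZ_k/Z_0$, so that $c_0=1$. Suppose that at the start of stage $n$ we
have $c_k\in[1/2,4\Gamma]$ for all $k<n$. During this stage,
$c_k\in[1/(2\Gamma),4\Gamma^2]$ for all $k\le n$.

\paragraph{The Occupation Measure}
Let $\mathbf m=\sum_{k\le n}\delta_k\otimes c_k\nu_k$. Let $\mathsf R$ be the
sub-Markov kernel of one move, without the killing of probability $p$. It is
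symmetric with respect to $\mathbf m$, and $\mathsf R1=1-\kappa$ with
$\kappa=\frac13\one_{k=0}$. The initial law is $3\kappa\mathbf m$. By symmetry,
the expected occupation measure of an excursion is
\begin{equation}\label{eq:occ}
3h\,\mathbf m,\qquad\text{where}\quad
h:=\sum_{j\ge0}(1-p)^j\mathsf R^j\kappa\le\sum_{j\ge0}\mathsf R^j(1-\mathsf R1)\le1 .
\end{equation}
Since $h=\kappa+(1-p)\mathsf Rh$, the function $v=1-h$ satisfies
$(I-\mathsf R)v=p\,\mathsf Rh\le p$. Writing $v_k=v(k,\cdot)$, we deduce
\[
3p|\mathbf m|\ge3\langle v,(I-\mathsf R)v\rangle_{\mathbf m}
=\int v_0^2d\nu_0+\sum_{k=1}^nc_k\cE_k(v_k)
+\sum_{k<n}\int(v_k-v_{k+1})^2\,d(c_k\nu_k\wedge c_{k+1}\nu_{k+1}).
\]
We have $|\mathbf m|\le8\Gamma^3$. Hence each of $\int v_0^2d\nu_0$, $\cE_k(v_k)$
for $k\ge1$, and $\int(v_k-v_{k+1})^2d(\nu_k\wedge\nu_{k+1})$ is at most
$48p\Gamma^4\le\zeta^2$, where $\zeta:=\epsilon/(4\Gamma^2)$.

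\paragraph{Propagation along a Thread}
Fix a thread $\mu$. Let $\bar v_0=0$, and for $k\ge1$ let $\bar v_k$ be the
average of $v_k$ under $\mu_k$. By \eqref{eq:thread},
$\|v_k-\bar v_k\|_{L^2(\mu_k)}\le\sqrt\Gamma\zeta$ for all $k$. The triangle
inequality in $L^2(\mu_k\wedge\mu_{k+1})$ gives
$|\bar v_k-\bar v_{k+1}|\le3\Gamma\zeta$, and so $\bar v_n\le3\Gamma^2\zeta\le\epsilon$.
Thus
\begin{equation}\label{eq:hit}
\int h_n\,d\mu_n\ge(1-\epsilon)|\mu_n|,\qquad\text{and in particular}\qquad
\int h_n\,d\nu_n\ge\frac1{2\Gamma}.
\end{equation}

\paragraph{Calibration}
By \eqref{eq:occ} and \eqref{eq:hit},
$\E V=3Tc_n\int h_n\,d\nu_n\ge3T/(4\Gamma^2)$. The length of an excursion has
second moment at most $2/p^2$. Therefore
\[
\frac{\Var V}{(\E V)^2}\le\frac{4\Gamma^4}{p^2T}\le\frac{\epsilon^2}{4\Gamma}.
\]
Say that the stage \emph{fails} if $|V/\E V-1|>1/2$. This has probability at most
$\epsilon^2/\Gamma$. If the stage does not fail, the updated value of $c_n$ is
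$\E V/(V\int h_n\,d\nu_n)\in[2/3,4\Gamma]$, which continues the induction. The
probability that some stage fails is at most $\epsilon^2$.

\paragraph{The Output}
Condition on the stages before $N$, and assume that none of them failed. Let
$V_\Sigma$ be the time spent in $\{N\}\times\Sigma$. The output lies in $\Sigma$
with probability $\E[V_\Sigma/V]$, where the ratio is read as $\one_\Sigma(0)$ if
$V=0$. This differs from $\E V_\Sigma/\E V$ by at most
$\E|V/\E V-1|\le\epsilon/2$. The probability measure
$\Sigma\mapsto\E V_\Sigma/\E V$ is proportional to $h_N\nu_N$, and both it and
$\nu_N$ dominate $h_N\nu_N$. By \eqref{eq:hit}, their distance is at most
$1-(1-\epsilon)\sum_s|\mu_N^s|$. Adding the three errors proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to prove the bound $\err+8\epsilon$ for $\epsilon\le1/2$.

\paragraph{Reduction to $m>0$}
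The average error equals the total variation distance between the laws of
$(y,\hat X)$ and $(y,X)$, where $\hat X$ is the output. Let
$Q'=\max(Q,\epsilon^2/M^2)$. With an extra observation
$b'=(Q'-Q)X+(Q'-Q)^{1/2}Z$, the posterior would be $\mathsf T_{Q',b+b'}\pi$. A
sampler for that problem solves the original one with no larger error. Omitting
the term $(Q'-Q)X$ changes the law of $(y,b')$ by at most
$\frac12\E|(Q'-Q)^{1/2}X|\le\epsilon/2$, so $b'$ can be simulated. Passing to
$Q'$ decreases every $J_t$, and hence every $\Delta_\theta$. We may thus assume
$m>0$.

\paragraph{Good Events}
Let $S$ be the label of the component from which $X$ is drawn. Set
\[
N=\lceil48(1+LM^2)^2/\epsilon^3\rceil,\qquad
\Gamma=\max\{2/\phi^2,\;3NK/\epsilon^2\},\qquad w_k=\ell_{k+1}/\ell_k .
\]
Given $X$, the variable $\log w_k(X)$ has law $\mathcal N(v/2,v)$, where
$v=X^\top(Q_{k+1}-Q_k)X\le L|X|^2/N$. Outside an event of probability $\epsilon$
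we have $|X|^2\le M^2/\epsilon$. Then $v\le1$, and Markov's inequality for the
fourth moment gives $\PP(w_k(X)>3\mid X)\le48v^2\le\epsilon/N$.

Apply Proposition~\ref{prop:core} to each $\pi^s$ to obtain cores $\Omega_k^s$.
The event
\[
E:=\{X\in\Omega^S_N\ \text{ and }\ w_k(X)\le3\text{ for all }k<N\}
\]
satisfies $\PP(E^c)\le\err+3\epsilon$.

Next, $Z_k/Z_{k+1}=\int w_k^{-1}d\nu_{k+1}$ has expectation
$\E\,w_k(X)^{-1}=1$. So the event $E'=\{Z_{k+1}/Z_k\ge\epsilon/N\text{ for all }k\}$
has probability at least $1-\epsilon$.

Finally, consider the martingales $\rho_k^s=\PP(E,\,S=s\mid\cO_k)$. Call $s$
\emph{good} if $\rho_k^s\ge\epsilon/K$ for all $k$. Stopping at the first
violation gives $\PP(E,\,S=s,\,s\text{ is not good})\le\epsilon/K$. Hence
\begin{equation}\label{eq:good}
\E\sum_{s\text{ good}}\rho_N^s\ge\PP(E)-\epsilon\ge1-\err-4\epsilon .
\end{equation}

\paragraph{Good Labels Give Threads}
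Fix a path in $E'$ and a good label $s$. A superscript $s$ denotes objects built
from the prior $\pi^s$. With $\omega_k^s=\PP(S=s\mid\cO_k)$, define
\[
\mu_k^s:=\omega_k^s\,\one_{\Omega_k^s}\,\nu_k^s
=Z_k^{-1}p_s\,\one_{\Omega^s_k}\,\ell_k\,\pi^s .
\]
The sum of these measures over all labels is at most $\nu_k$. Conditioning
additionally on $S$ in \eqref{eq:cond} shows that $\cE_k\ge\omega_k^s\cE^s_k$.
Lemma~\ref{lem:cheeger} then gives the first condition in \eqref{eq:thread}.

Since the cores are nested, the definition of $E$ gives
\[
\mu^s_{k+1}(w_k\le3)\ge\rho_{k+1}^s\ge\epsilon/K .
\]
On $\Omega^s_{k+1}\cap\{w_k\le3\}$ we have
$d\mu_k^s/d\mu_{k+1}^s=Z_{k+1}/(Z_kw_k)\ge\epsilon/(3N)$. Therefore
$|\mu_k^s\wedge\mu^s_{k+1}|\ge\epsilon^2/(3NK)\ge1/\Gamma$, and $\mu^s$ is a
thread. The same display gives
$Z_k/Z_{k+1}=\int w_k^{-1}d\nu_{k+1}\ge\epsilon/(3K)$. Together with $E'$, this
shows that $Z_{k+1}/Z_k\in[1/\Gamma,\Gamma]$.

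\paragraph{Conclusion}
We have $|\mu_N^s|\ge\rho_N^s$. On $E'$, Proposition~\ref{prop:temper} therefore
bounds the error given $B$ by $1-\sum_{s\text{ good}}\rho_N^s+2\epsilon$. If no
label is good, this bound holds trivially. By \eqref{eq:good} and the convexity
of total variation, the average error is at most $\err+7\epsilon$. The reduction
to $m>0$ adds $\epsilon/2$. The expected number of draws is at most
$NT/p=\poly(\Gamma/\epsilon)$. \qed

\subsection{Proof of Proposition~\ref{prop:BH}}

This is the known uniform trickle-down bound \cite{BB,AKV}. Let $\chi=\chi_L(\pi)$
and $r=L-t$; the case $r=0$ is immediate. For $x\sim\pi_{t,u}$, the computation
behind \eqref{eq:hess} shows that $\sqrt r\,x+Z$ is $(1-r\chi)$-strongly
log-concave. The Brascamp--Lieb inequality gives
$I+r\Cov[\pi_{t,u}]\preceq(1-r\chi)^{-1}I$. Hence
\[
\Lambda_t(u)\le\frac{(t-m)\chi}{1-r\chi}\le\frac{\theta-r\chi}{1-r\chi}\le\theta .
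\]
This holds for every $u$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

\paragraph{One Draw}
We use the standard Girsanov argument \cite{CCL,Mon}. Given $U_t=u$, the vector
$\delta(U_{t+1/\delta}-u)$ has law $\pi_{t,u}*\gamma_\delta$. Approximate it by
the Euler scheme with drift $\hat D$, on a grid $(s_i)$ of mesh at most $\zeta$.
This takes $\lceil1/(\delta\zeta)\rceil$ calls. Averaged over $u\sim U_t$, the
relative entropy of the true path with respect to the Euler path is at most
\[
\frac12\sum_i\int_{s_i}^{s_{i+1}}\E|D(s,U_s)-\hat D(s_i,U_{s_i})|^2ds
\le\frac12\big(\zeta M^2+\eDO^2/\delta\big).
\]
Here we used that $D(s,U_s)$ is a martingale with second moment at most $M^2$. By
Pinsker's inequality, the total variation error $\eta(t,u)$ of the draw satisfies
$\E\,\eta(t,U_t)\le\eta:=(\zeta M^2+\eDO^2/\delta)^{1/2}$.

\paragraph{Coupling the Runs}
Run the algorithm with these approximate draws, and compare it with the exact
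run. Attach an independent $\xi\sim\gamma_\delta$ to every exact draw $x$. Couple
the two runs step by step, so that the approximate one stays at the same level
and at position $x+\xi$ for as long as possible. Until they separate, they
compute the same weights $a_k$. They can separate in three ways.
\begin{itemize}
\item When the field $u$ is drawn, with probability at most $\sqrt L\,|\xi|$.
\item In a denoising draw, with probability at most $\eta(t_k,u)$.
\item In a proposal from $k$ to $k'$, with probability at most
$|\xi|\,(|B_{k'}-B_k|+L|x|+L|\xi|)$, because $z\mapsto\min(1,e^z)$ is
$1$-Lipschitz.
\end{itemize}
Consider a path in $E'$ with a good label. The other paths were already charged
error $1$ in Appendix~\ref{app:main}. Sum the three bounds along the exact run,
up to the end of its first failed stage. By \eqref{eq:occ}, the expected
occupation measure of this part of the run at level $k$ is at most
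$12\Gamma^2NT\,\nu_k$.

Now average over $B$. If $x\sim\nu_k$, then $x$ has law $\pi$, and the field
drawn from it has the law of $U_{t_k}$. Also
$\E|B_{k+1}-B_k|\le LM+\sqrt{Ld}$, and the vectors $\xi$ are independent of the
exact run. The additional error is therefore at most
\[
\epsilon^2+\poly(\Gamma,1/\epsilon,d,1+L,M)\,\big(\eta+\sqrt\delta\big),
\]
where $\epsilon^2$ accounts for a failed stage. If the runs never separate, the
approximate output is the exact output plus its attached $\xi$. Convolution does
not increase total variation. Taking $\zeta$ inverse polynomial, taking $\Pi$
large enough, and rescaling $\epsilon$ completes the proof. \qed

\section{Proofs of Section~\ref{sec:cases}}\label{app:cases}

\subsection{Proof of Corollary~\ref{cor:spin}}

The covariance is block diagonal, so consider one spin in a field $u=re_1$. Its
mean is $a(r)u$ for a scalar function $a$. Its covariance is the Jacobian of the
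mean, with eigenvalue $a$ of multiplicity $q-1$ and eigenvalue $a+ra'$. In
particular $(q-1)a=q-\E x_1^2$. By symmetry,
$\frac d{dr}\E x_1^2=\Cov(x_1^2,x_1\tanh(rx_1))$. This is nonnegative, since both
functions increase with $|x_1|$. So $a'\le0$, the covariance norm equals
$a(r)\le a(0)=1$, and
\begin{equation}\label{eq:sphere}
a^2r^2+(q-1)a\le q .
\end{equation}
Thus $\Lambda_t$ is at most the largest value of $\lambda=t\,a(r)$ among the
spins. This is at most $L$ always, and at most $\theta$ when $t\le1/2$.

Let $\zeta=1/(16L)$. The component of a spin's field along the true spin is
$t\sqrt q$ plus a standard Brownian motion. Except with probability
$e^{-\zeta^2q/(8L)}$, this Brownian motion stays above $-\zeta\sqrt q/2$ on
$[0,L]$. Then $r\ge(1-\zeta)t\sqrt q$ for $t\in[1/2,L]$, and \eqref{eq:sphere}
gives $(1-\zeta)^2\lambda^2+8\zeta\lambda\le1$. At $\lambda=1-\zeta$ the left
side is at least $1-4\zeta+8\zeta(1-\zeta)>1$, so $\lambda\le\theta$. A union
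bound over the spins gives the estimate. The last claim follows from
$\log C_\theta=O(L\log(2L))$. \qed

\subsection{Proof of Corollary~\ref{cor:ising}}

Split $[m,L]$ into at most $20L+1$ intervals $[a,a']$ of length at most $1/20$.
Fix one of them, and let $j_i$ be the columns of $J_{a'}^{1/2}$. Since
$J_{a'}\preceq LI-Q$, we have $|j_i|^2\le\varrho$. In the standard basis, define
\[
Y=\sum_{i=1}^d(X_i-\tanh U_{a,i})^2\,j_ij_i^\top .
\]
For $t\in[a,a']$, the matrix $\Cov[\pi_{t,U_t}]$ is diagonal, with entries at
most $\E[(X_i-\tanh U_{a,i})^2\mid\cF_t]$. Also $J_t\preceq J_{a'}$. Hence
$\Lambda_t(U_t)\le\E[\|Y\|\mid\cF_t]$. Since $\|Y\|\le4L$, Doob's inequality
gives
\[
\E\sup_{t\in[a,a']}(\Lambda_t(U_t)-0.9)_+^2\le64L^2\,\PP(\|Y\|>0.9).
\]
The variable $U_{a,i}$ has density $e^{-a/2}\cosh u$ with respect to
$\mathcal N(0,a)$. So
$\E(X_i-\tanh U_{a,i})^2=\E\cosh^{-2}U_{a,i}\le e^{-a/2}$, and
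$\|\E Y\|\le(a+1/20)e^{-a/2}\le0.8$.

The summands of $Y$ are independent, positive semidefinite and of norm at most
$R=4\varrho$. Their matrix variance is at most $v=3.2\varrho$. The matrix
Bernstein inequality \cite[Theorem~1.4]{Tro} states that
$\PP(\lambda_{\max}(Y-\E Y)\ge s)\le d\exp(-\frac{s^2/2}{v+Rs/3})$. With $s=0.1$,
this gives $\PP(\|Y\|>0.9)\le d\,e^{-1/(700\varrho)}$. Summing over the intervals
proves the claim. \qed

\end{document}
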